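# A Distribution-Free Risk Ratio Comparison of Rank and Nuclear Norm Penalized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

For orthogonal features and normal errors, Johnson, Lin, Ungar, Foster and Stine showed that an $l_1$ penalty can improve on an $l_0$ penalty by at most a constant factor. We ask whether this depends on normality, and whether it holds for matrices, where the penalties become the nuclear norm and the rank. One argument answers both questions. For every random matrix with finite second moments, truncating the singular values at about $2.11\gamma$ estimates the mean with at most $4.47$ times the risk of soft thresholding them at $\gamma$. We identify the best constant exactly. We also find the best constants against all rules with a monotone shrinkage factor. For correlated designs, the worst risk ratio has the order of the condition number, whatever the dimension.

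## 1 Introduction

Convex penalties now stand in for counting penalties throughout statistics. The Lasso (Tibshirani, 1996) replaces the number of features, the group lasso (Yuan and Lin, 2006) the number of groups, and the nuclear norm (Koltchinskii et al., 2011) the rank. The counting penalties have their own theory (Foster and George, 1994; Bunea et al., 2011; Klopp, 2011; Chatterjee, 2015). The two families are usually compared through upper bounds or minimax rates, which do not say how much either can lose to the other on a given problem.

Johnson et al. (2015) made such a comparison for orthogonal features and normal errors. They showed that each $l_1$ penalty has a matching $l_0$ penalty whose risk, at every coefficient vector, is larger by at most a constant factor, numerically about $1.8$. The reverse ratio is unbounded. Their proofs use explicit normal risk functions and treat one coordinate at a time. For matrices, Gavish and Donoho (2014, 2017) obtained explicit risks in the limit of large dimension, fixed rank and white noise. We know of no dimension-free comparison that covers every finite signal matrix, even with normal errors. This paper gives one, and it requires only that the errors have mean zero and finite variance.

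Let $\mathcal V$ be the space of real block-diagonal matrices with given, possibly rectangular, block shapes. Blocks of size $1\times1$ give coefficient vectors, blocks of size $1\times d$ give groups, and a single block gives all matrices of that size. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_*$ for the sum of the singular values. The model is
$$
\mathbf y=\mathcal XB+\boldsymbol\varepsilon,\qquad \mathbb E\boldsymbol\varepsilon=0,\qquad \mathbb E\|\boldsymbol\varepsilon\|^2<\infty,
$$
where $B\in\mathcal V$ and $\mathcal X:\mathcal V\to\mathbb R^n$ is linear. The errors may be dependent, skewed and of unequal variance. The $l_0$ and $l_1$ estimators are
$$
\hat B_0\in\arg\min_{A\in\mathcal V}\left\{\|\mathbf y-\mathcal XA\|^2+\gamma_0^2\operatorname{rank}A\right\},\tag{1}
$$
$$
\hat B_1\in\arg\min_{A\in\mathcal V}\left\{\|\mathbf y-\mathcal XA\|^2+2\gamma_1\|A\|_*\right\},\tag{2}
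$$
with nonrandom $\gamma_0$ and $\gamma_1$. On diagonal matrices these are best subset selection and the Lasso. The predictive risk is
$$
R(B,\hat B)=\mathbb E\|\mathcal X\hat B-\mathcal XB\|^2,
$$
and we abbreviate $R_i=R(B,\hat B_i)$. Ratios with a zero denominator are omitted from suprema.

Our main results are Theorems 2 to 4 in Section 2.

- For orthogonal designs, the largest possible value of $\inf_{\gamma_0}\sup_B R_0/R_1$, as a supremum over spaces and error laws, is $4.4637\ldots$. One cutoff, proportional to $\gamma_1$, always achieves this bound.
- If $l_1$ is replaced by any rule with a monotone shrinkage factor, the sharp constant is $(173+81\sqrt2)/56\approx5.135$. With a randomized cutoff it is $4$.
- For designs whose Gram matrix has condition number $\kappa$, the worst ratio lies between $(\kappa+1)/2$ and $100\kappa$.

Section 2.2 explains why the matrix question leads to the distribution-free one. The proofs are in Appendix A.

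## 2 Risk Ratio Comparison

Until Section 2.4 the design is orthogonal, meaning that $\mathcal X^*\mathcal X$ is the identity. The least squares estimate $Y=\mathcal X^*\mathbf y$ then has mean $B$, and $R(B,\hat B)=\mathbb E\|\hat B-B\|^2$.

For an odd function $g$ and a singular value decomposition $Y=\sum_i\sigma_iu_iv_i'$, put $g(Y)=\sum_ig(\sigma_i)u_iv_i'$. Problems (1) and (2) are solved by $\hat B_0=H_{\gamma_0}(Y)$ and $\hat B_1=S_{\gamma_1}(Y)$, where
$$
H_\gamma(y)=y\,I_{\{|y|>\gamma\}},\qquad S_\gamma(y)=\operatorname{sign}(y)(|y|-\gamma)_+ .
$$

### 2.1 $l_0$ stays within a constant of $l_1$ under any noise

One half of the normal theory carries over easily.

**Theorem 1.** *Fix an error law for which $\mathcal X^*\boldsymbol\varepsilon$ has unbounded support. Then*
$$
\inf_{\gamma_1}\sup_B\frac{R_1}{R_0}\longrightarrow\infty\qquad\text{as }\gamma_0\to\infty .
$$

The other half is our main result. Let $t=2.11275\ldots$ be the unique root in $(2,2.2)$ of
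$$
t^6-4t^5+8t^3+4=0,\tag{3}
$$
so that $t^2=4.4637\ldots$.

**Theorem 2.** *Let $\gamma_1>0$ and $\gamma_0=t\gamma_1$. For every space $\mathcal V$, every $B$ and every error law,*
$$
R_0\le t^2R_1 .
$$
*The constant cannot be lowered, even if $\gamma_0$ may depend on the error law:*
$$
\sup_{\mathcal V,\ \mathrm{law}}\ \inf_{\gamma_0}\ \sup_B\ \frac{R_0}{R_1}=t^2 .
$$

In words, any $l_1$ penalty can be converted into a competitive $l_0$ penalty without knowing the signal, the dimension or the noise level. Every bound on the risk of soft thresholding, under whatever assumptions it was proved, therefore gives a bound for hard thresholding.

The extremal errors take two values, but white normal errors of unspecified variance already force a constant of at least $4$. To see this, take one $1\times d$ block. If $\gamma_0<2\gamma_1$, let $B=0$, give the entries variance $4\gamma_1^2/d$, and let $d\to\infty$. If $\gamma_0\ge2\gamma_1$, let the noise vanish and then let $\|B\|$ increase to $2\gamma_1$. In both cases $R_0\to4\gamma_1^2$ and $R_1\to\gamma_1^2$.

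### 2.2 A matrix problem is a sequence problem with different noise

The singular vectors of $Y$ are random, so its risk has no obvious decomposition into coordinates. Lemma 1 supplies one. There are real random variables $Y_1,\dots,Y_N$ such that, simultaneously for all odd rules $g$,
$$
\mathbb E\|g(Y)-B\|^2=\frac12\sum_{j=1}^N\mathbb E\big(g(Y_j)-\mathbb EY_j\big)^2 .\tag{4}
$$
Even when the errors are independent and normal, the $Y_j$ are generally not normal, and their shapes depend on $B$. A scalar theorem about normal errors is thus of no help in (4). A scalar theorem about all centered errors passes through with its constant unchanged.

Theorem 2 applies to any unbiased estimate $Y$ of a matrix, including the following.

- In matrix completion with uniform sampling, Koltchinskii et al. (2011) soft threshold the rescaled matrix of observations, and Klopp (2011) hard thresholds it.
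- In multiple-response regression with an arbitrary design matrix $X$, let $Y$ be the least squares fit. Rank-penalized regression (Bunea et al., 2011) hard thresholds $Y$, and the penalty $\|XB\|_*$ (Chen et al., 2013) soft thresholds it.
- A sample covariance matrix is unbiased for the covariance, and a random adjacency matrix is unbiased for its edge probabilities.

### 2.3 Other shrinkage rules gain little more

Call $g$ a *monotone shrinkage rule* if $g(y)=y\,w(|y|)$ for a nondecreasing function $w:[0,\infty)\to[0,1]$. This class contains the orthogonal forms of ridge regression, the Lasso, the adaptive and relaxed lassos, the naive elastic net, SCAD and MCP. It contains the asymptotically optimal shrinker $\sqrt{(y^2-4)_+}$ for singular values of square matrices (Gavish and Donoho, 2017).

It also contains the posterior mean computed from a $N(\beta,1)$ likelihood and a prior $N(0,V)$ with random $V$, such as the Laplace and Cauchy priors. There $w(|y|)=\mathbb E[V/(1+V)\mid y]$, which is nondecreasing by the monotone likelihood ratio property.

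Rounding the shrinkage factor at level $\theta$ gives
$$
h_\theta(y)=y\,I_{\{w(|y|)>\theta\}} .
$$
Since $w$ is monotone, $h_\theta$ is hard thresholding at a cutoff in $[0,\infty]$, up to the treatment of a tie at the cutoff.

**Theorem 3.** *Let $g$ be a monotone shrinkage rule. The following hold for every space $\mathcal V$, every $B$ and every error law.*

*(a) If $\theta=(54\sqrt2-50)/49\approx0.538$, then*
$$
R(B,h_\theta(Y))\le\frac{173+81\sqrt2}{56}\,R(B,g(Y)).
$$

*(b) If $\theta$ is uniform on $[3/8,3/4]$ and independent of $Y$, then the risk averaged over $\theta$ satisfies*
$$
R(B,h_\theta(Y))\le4\,R(B,g(Y)).
$$

*Both constants are sharp. For some $g$, no fixed cutoff improves the constant in (a). No choice of cutoff improves the constant in (b) over the class, even a choice that uses $B$ and the error law.*

Thus a nonconvex penalty or a heavy-tailed prior in this class also has only a bounded advantage over keeping or discarding each component.

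Rounding at $1/2$ is familiar from the median probability model (Barbieri and Berger, 2004) and the horseshoe (Carvalho et al., 2010). The closest risk bound is that of Dhillon et al. (2013), who showed that rounding the ridge factors of the principal components costs at most a factor of $4$. Those factors do not depend on the response, so both risks have explicit bias and variance terms. In Theorem 3 the factors, and for matrices the directions, depend on the noise.

### 2.4 $l_0$ and correlated designs

Suppose now that
$$
a\|A\|^2\le\|\mathcal XA\|^2\le b\|A\|^2\qquad\text{for all }A\in\mathcal V,\tag{5}
$$
where $a>0$, and put $\kappa=b/a$. Let $\hat B_0$ be any measurable solution of (1).

**Theorem 4.** *Let $\gamma_1>0$ and $\gamma_0=2\gamma_1/\sqrt a$. For every $B$ and every error law,*
$$
R_0\le100\,\kappa\,R_1 .
$$
*Conversely, for every $\kappa\ge1$ there are three features of unit length with condition number $\kappa$, and an error law, such that $\inf_{\gamma_0}\sup_BR_0/R_1\ge(\kappa+1)/2$.*

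The upper bound holds because centered noise cannot remove the cost of $l_1$ shrinkage. Lemma 4 shows that
$$
R_1\ge\frac18\sum_j\min\left\{a\,\sigma_j(B)^2,\ \gamma_1^2/b\right\}.\tag{6}
$$
Bellec (2018) bounded this cost from below under arbitrary centered noise for sufficiently strong signals. The comparison with $l_0$ needs a bound at every signal strength.

There is also a version for underdetermined designs. Suppose that (5) holds only for matrices of rank at most $2k$, that $\operatorname{rank}B\le k$, and that (1) is restricted to rank at most $k$. Then
$$
R_0\le100\,\kappa\max\left\{R_1,\ a\,\mathbb E\|\hat B_1-B\|^2\right\}.\tag{7}
$$

## 3 Conclusion

The asymmetry between $l_0$ and $l_1$ penalties does not come from the normal distribution. For orthogonal designs and any centered errors of finite variance, $l_0$ loses at most a factor of $4.47$. When the errors are unbounded, $l_1$ can lose an arbitrarily large factor. Because the scalar bound is distribution-free, it also compares the truncated singular value decomposition with nuclear norm shrinkage in every dimension.

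The constants in Theorems 2 and 3 are exact, while Theorem 4 determines only the order in $\kappa$. Our results do not cover an $l_1$ penalty tuned on the same data.

## Appendix A: Risk Ratio Proofs

For a matrix $A$, let
$$
\tilde A=\begin{pmatrix}0&A\\A'&0\end{pmatrix}.
$$
A singular triple $(\sigma,u,v)$ of $A$ gives eigenvalues $\pm\sigma$ of $\tilde A$, with eigenvectors $(u,\pm v)/\sqrt2$. All other eigenvalues are zero. Hence $\|\tilde A\|^2=2\|A\|^2$, and $g(\tilde A)=\widetilde{g(A)}$ for odd $g$.

**Proof of Theorem 1.** As in Johnson et al. (2015), we use a zero signal for small $\gamma_1$ and a large signal for large $\gamma_1$. Put $Z=\mathcal X^*\boldsymbol\varepsilon$ and fix $L>0$.

If $\gamma_1\le L$, the ratio at $B=0$ is at least $\mathbb E\|S_L(Z)\|^2/\mathbb E\|H_{\gamma_0}(Z)\|^2$. The numerator is positive, and the denominator tends to zero as $\gamma_0\to\infty$.

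If $\gamma_1>L$, take $B=sJ$, where each block of $J$ has orthonormal rows or orthonormal columns. As $s\to\infty$, the two estimation errors converge to $Z$ and $Z-\gamma_1J$. Their norms are at most $\|Z\|+\max(\gamma_0,\gamma_1)\|J\|$. By dominated convergence the ratio tends to
$$
1+\gamma_1^2\|J\|^2/\mathbb E\|Z\|^2\ \ge\ L^2/\mathbb E\|Z\|^2 .
$$
Since $L$ is arbitrary, the theorem follows. ∎

The next lemma expands one symmetric matrix in the eigenbasis of another, as in Hoffman and Wielandt (1953). What matters here is that the resulting laws have the correct means.

**Lemma 1.** *Let $Y$ be a random matrix with mean $B$ and $\mathbb E\|Y\|^2<\infty$. There are real random variables $Y_1,\dots,Y_N$ of finite variance such that (4) holds for every odd Borel function $g$.*

*Proof.* Let $e_1,\dots,e_N$ be an orthonormal eigenbasis of $\tilde B$, with eigenvalues $\beta_j$. Let $f_i$ be an orthonormal eigenbasis of $\tilde Y$, with eigenvalues $\lambda_i$. Define the law of $Y_j$ by
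$$
\mathbb E\,h(Y_j)=\mathbb E\,e_j'h(\tilde Y)e_j=\mathbb E\sum_ih(\lambda_i)(f_i'e_j)^2 .
$$
This is a probability law. Its second moment is $\mathbb E\|\tilde Ye_j\|^2<\infty$, and its mean is $e_j'\tilde Be_j=\beta_j$. Finally,
$$
2\|g(Y)-B\|^2=\sum_j\|(g(\tilde Y)-\tilde B)e_j\|^2=\sum_je_j'\big(g(\tilde Y)-\beta_jI\big)^2e_j .
$$
Taking expectations gives (4). ∎

For the upper bounds in Theorems 2 and 3, it is therefore enough to treat a real variable $Y$ with mean $\beta$. We use the classical method for moment problems (Karlin and Studden, 1966): we bound the difference of the losses by a linear function with mean zero.

Put
$$
c(\beta)=\frac{(t^2-1)\beta^2}{1+\beta},\qquad c_*=2t(t-1).
$$
On $[0,\infty)$ the function $c$ is increasing, and $c(\beta)\le(t^2-1)\beta$.

**Lemma 2.** *Let $C=t^2$, $\beta\ge0$ and $k=\min\{c(\beta),c_*\}$. For every real $y$,*
$$
T:=C(S_1(y)-\beta)^2-(H_t(y)-\beta)^2+k(y-\beta)\ge0 .
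$$

We use $C>4$ throughout, and consider four cases that together cover all $y$ and $\beta$.

*Proof for case 1, $y\le1$.* If $|y|\le1$, then $T\ge(C-1)\beta^2-k(1+\beta)\ge0$.

If $y=-1-u$ with $u>0$, then $k(y-\beta)\ge-(C-1)(\beta^2+\beta u)$. Hence
$$
C(S_1(y)-\beta)^2+k(y-\beta)\ge\beta^2+(C+1)\beta u+Cu^2\ge(\beta+2u)^2 .
$$
Also $|H_t(y)|\le2u$, because $H_t(y)\ne0$ requires $u>t-1>1$. So $T\ge0$. ∎

*Proof for case 2, $y>1$ and either $k=c_*$ or $y\le\beta$.* Put $z=y-\beta$. In this case $kz\ge c_*z$, and
$$
C(z-1)^2+c_*z=(C-1)z^2+(t-z)^2 .
$$
If $y>t$, the loss of $H_t$ is $z^2$. If $y\le t$, it is $\beta^2$, and $0\le\beta\le t-z$. Either way $T\ge0$. ∎

*Proof for case 3, $k=c(\beta)$ and $\max(1,\beta)<y\le t$.* Put $s=y-1$. Then
$$
(1+\beta)T=CQ-(2+s)\beta^2,
$$
where
$$
Q=(1+\beta)(s-\beta)^2+\beta^2(y-\beta)=\big(s-(1-s/2)\beta\big)^2+(1-s^2/4)\beta^2 .
$$
The claim is clear if $\beta=0$. If $s\le1$, then $CQ\ge(4-s^2)\beta^2\ge(2+s)\beta^2$.

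If $s>1$ and $\beta>0$, then $s/\beta\ge s/y>1/2>1-s/2$. So $Q/\beta^2$ is at least its value at $\beta=y$, which is $(2+s)/y^2\ge(2+s)/C$. ∎

*Proof for case 4, $k=c(\beta)$ and $y>\max(t,\beta)$.* With $z=y-\beta>0$,
$$
T=K(z,\beta):=C(z-1)^2-z^2+c(\beta)z .
$$
If $z\ge t$, then $2(z-1)\ge z$ and $T\ge0$. Otherwise put $x=t-z$, so that $0<x<\beta$. Since $c$ is increasing, $T\ge K(t-x,x)$. Expansion gives
$$
(1+x)K(t-x,x)=(-t^3+3t^2+t-1)x^2+t(t^3-4t^2+2t+2)x+t^3(t-2).\tag{8}
$$
The leading coefficient is $t^2(3-t)+t-1>0$. The discriminant is $t^2(t^6-4t^5+8t^3+4)$, which vanishes by (3). Thus (8) is a positive multiple of $(x-\beta_*)^2$, where $\beta_*\approx0.458$. ∎

**Proof of Theorem 2.** By scaling take $\gamma_1=1$, and by symmetry take $\beta\ge0$. Taking expectations in Lemma 2 gives the bound for a real variable. Lemma 1 extends it to matrices.

For sharpness, let $Y_*$ take the values $-1$ and $t$ and have mean $\beta_*$. Consider the rule that keeps $t$ and discards $-1$. With this rule in place of $H_t$ and $k=c(\beta_*)$, the expression $T$ vanishes at $-1$ by the definition of $c$, and at $t$ by (8). So this rule has exactly $t^2$ times the risk of $S_1$. Keeping $-1$ as well only increases its risk. The risk of $S_1$ at this law lies in $(0,1)$.

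Now take $p$ diagonal coordinates. Give the first the error $Y_*-\beta_*$, and give the others no error.

- If $\gamma_0<t$, the ratio at $(\beta_*,0,\dots,0)$ is at least $t^2$.
- If $\gamma_0\ge t$, the ratio at $(\beta_*,t,\dots,t)$ is at least $(p-1)t^2/p$.

Letting $p\to\infty$ completes the proof. ∎

For Theorem 3 we need the function
$$
D(y,w)=w^2y^2-w(2-w)y+2(1-w),\qquad y\ge1,\quad0\le w\le1 .
$$
Completing the square in each variable gives
$$
D(y,w)=\left(wy-1+\frac w2\right)^2+1-w-\frac{w^2}4,\tag{9}
$$
$$
D(y,w)=y(y+1)\left(w-\frac1y\right)^2+\frac{y-1}y .\tag{10}
$$

**Lemma 3.** *Let $C\ge4$, and let $F:[0,1]\to[0,1]$ be a Borel function such that*
$$
C\,D(y,w)\ge2+F(w)(y+1)(y-2)\qquad\text{for all }y\ge1,\ 0\le w\le1.\tag{11}
$$
*Let $g(y)=y\,w(|y|)$ be a monotone shrinkage rule. The rule that keeps $y$ with probability $F(w(|y|))$, and otherwise returns zero, has at most $C$ times the risk of $g$ for every real $Y$ of finite variance.*

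*Proof.* Define
$$
\Phi(y,w)=C(wy-1)^2-1-F(w)\,y(y-2).
$$
When $\beta=1$, this is $C$ times the loss of $g$ minus the average loss of the randomized rule. We have $\Phi(1+v,w)=\alpha_0-\alpha_1v+\alpha_2v^2$, where
$$
\alpha_0=C(1-w)^2-1+F(w),\qquad\alpha_1=2Cw(1-w),\qquad\alpha_2=Cw^2-F(w).
$$
Multiplying (11) by $y$ turns it into
$$
(y+1)\Phi(y,w)+(C-1)(y-1)\ge0,\qquad y\ge1 .\tag{12}
$$
Setting $y=1$ gives $\alpha_0\ge0$, and letting $y\to\infty$ gives $\alpha_2\ge0$. The latter proves the lemma when $\beta=0$. Otherwise we may take $\beta=1$, since the rules are odd and rescaling preserves the monotonicity of $w$.

Take any $y_1=1+v$ and $y_2=1-u$ with $u,v>0$, and put $w_i=w(|y_i|)$. Then
$$
L_1:=\frac{\Phi(y_1,w_1)}v\ge-\alpha_1(w_1)\ge-\frac C2,
$$
$$
L_2:=\frac{\Phi(y_2,w_2)}u=\frac{\alpha_0(w_2)}u+\alpha_1(w_2)+\alpha_2(w_2)u .
$$
We show that $L_1+L_2\ge0$ in each of three regions.

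1. Suppose $0<y_2<1$, so that $w_2\le w_1$ and $u<1$. If $w_2\ge1/2$, then $L_2\ge\alpha_1(w_2)\ge\alpha_1(w_1)$. Otherwise
$$
L_2\ge\alpha_0(w_2)+\alpha_1(w_2)\ge C(1-w_2^2)-1\ge3C/4-1\ge C/2 .
$$

2. Suppose $y_2<-y_1$, so that $w_2\ge w_1$ and $u>1$. If $w_2\le1/2$, then $L_2\ge\alpha_1(w_2)\ge\alpha_1(w_1)$. Otherwise
$$
L_2\ge\alpha_1(w_2)+\alpha_2(w_2)\ge Cw_2(2-w_2)-1\ge3C/4-1\ge C/2 .
$$

3. Suppose $-y_1\le y_2\le0$. Since $F(w_2)\le Cw_2^2\le Cw_2$,
$$
\Phi(y_2,w_2)=C-1+2\big(Cw_2-F(w_2)\big)|y_2|+\alpha_2(w_2)y_2^2\ge C-1 .
$$
Hence $L_2\ge(C-1)/(y_1+1)$, and (12) gives $L_1+L_2\ge0$.

We can therefore choose a real number $k$ with $\sup_{y_1}(-L_1)\le k\le\inf_{y_2}L_2$. Together with $\alpha_0\ge0$, this gives $\Phi(y,w(|y|))+k(y-1)\ge0$ for every $y$. Taking expectations proves the lemma. ∎

**Proof of Theorem 3(a).** The stated values of $\theta$ and of the constant $C$ satisfy
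$$
49\theta^2+100\theta-68=0,\qquad C(1-\theta-\theta^2/4)=2 .
$$
By Lemmas 1 and 3, it suffices to verify (11) for $F(w)=I_{\{w>\theta\}}$. For $w\le\theta$ it reads $CD\ge2$, which follows from (9). For $w>\theta$ it reads $CD\ge y(y-1)$. If $y\le2$, then (10) gives $CD\ge4(y-1)/y\ge y(y-1)$.

If $y>2$, then $w>\theta>1/y$, so (10) gives $D(y,w)\ge D(y,\theta)$. Now
$$
CD(y,\theta)-y(y-1)=(C\theta^2-1)y^2-\big(C\theta(2-\theta)-1\big)y+2C(1-\theta).\tag{13}
$$
The leading coefficient is positive, and the discriminant is $C(68-100\theta-49\theta^2)/8=0$. So (13) is nonnegative, with a double root $y_*\approx3.12$. ∎

**Proof of Theorem 3(b).** We verify (11) for $C=4$ and $F(w)=\min\{1,(8w-3)_+/3\}$. Lemma 1 then applies after averaging over $\theta$, because its variables do not depend on the rule.

For $w\le3/8$ we have $F=0$, and (9) gives $D\ge1/2$.

For $3/8\le w\le3/4$, put $y=2+x$. The left side of (11) minus the right side is
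$$
\left(4w^2-\frac{8w}3+1\right)x^2+(2w-1)(10w-3)x+6(2w-1)^2 .
$$
The leading coefficient is positive, and the discriminant is $(2w-1)^2(4w^2+4w-15)\le0$.

For $w\ge3/4$ we have $F=1$. The range $y\le2$ follows from (10) as in part (a). For $y>2$, (10) gives $D(y,w)\ge D(y,3/4)$, and the case $w=3/4$ has just been proved. ∎

**Proof of sharpness in Theorem 3.** For $0<\vartheta<1$ let $g(x)=\vartheta x\,I_{\{|x|\ge1\}}$. For $y>1$, let $Y$ take the values $1$ and $-1+\eta$ and have mean $\beta=1/y$. As $\eta\downarrow0$, the probability of the value $1$ tends to $(1+\beta)/2$. In the limit:

- the risk of $g$ is $\beta^2D(y,\vartheta)/2$;
- a cutoff that discards $1$ has risk $\beta^2$;
- a cutoff that keeps $1$ has risk at least $\beta^2y(y-1)/2$.

For (a), take $\vartheta=\theta$. Against a cutoff that discards $1$, choose $y=1/\theta-1/2$ and use (9). Against a cutoff that keeps $1$, choose $y=y_*$ and use (13). In both cases the limiting ratio is at least $C$.

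For (b), take $\vartheta=1/2$ and $y=2$. At both values of $Y$, keeping and discarding each incur a loss of at least $1/4$. The risk of $g$ tends to $1/16$. ∎

We turn to correlated designs. Put $\Delta=\hat B_1-B$. The optimality conditions for (2) give a matrix $W\in\mathcal V$ of operator norm at most one with
$$
\mathcal X^*(\mathbf y-\mathcal X\hat B_1)=\gamma_1W,\qquad\langle W,\hat B_1\rangle=\|\hat B_1\|_* .\tag{14}
$$
Write $B=\sum_j\sigma_ju_jv_j'$ with $\sigma_j>0$, decomposing each block separately so that $u_jv_j'\in\mathcal V$. Let $m_j=\mathbb E\,u_j'Wv_j\in[-1,1]$.

**Lemma 4.** *We have*
$$
\sum_j\sigma_j^2(1-m_j)\le2\,\mathbb E\|\Delta\|^2,\qquad\gamma_1^2\sum_jm_j^2\le bR_1 .
$$

*Proof.* Let $M=\widetilde{\hat B_1}$. The matrix $\tilde W$ is a symmetric contraction, and $\operatorname{tr}(\tilde WM)=\operatorname{tr}|M|$ by (14). This forces $\tilde Wf=\operatorname{sign}(\lambda)f$ whenever $Mf=\lambda f$ with $\lambda\ne0$. Hence $P=I-\tilde W$ satisfies
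$$
0\preceq P\preceq2I,\qquad PM=M-|M|\preceq0 .
$$
For $e_j=(u_j,v_j)/\sqrt2$, it follows that
$$
\sigma_j\,e_j'Pe_j\le e_j'P(\tilde B-M)e_j\le\sqrt{2\,e_j'Pe_j}\ \|\tilde\Delta e_j\| .
$$
Since $e_j'Pe_j=1-u_j'Wv_j$, we obtain
$$
\sigma_j^2(1-u_j'Wv_j)\le\|\Delta v_j\|^2+\|\Delta'u_j\|^2 .
$$
Summing over $j$ and taking expectations gives the first claim.

Because $\mathbb E\boldsymbol\varepsilon=0$, (14) gives $\gamma_1\mathbb EW=-\mathcal X^*\mathbb E[\mathcal X\Delta]$. Take the inner product with $G=\sum_jm_ju_jv_j'$:
$$
\gamma_1\|G\|^2=-\langle\mathbb E[\mathcal X\Delta],\mathcal XG\rangle\le\sqrt{bR_1}\,\|G\| .
$$
This is the second claim. ∎

To obtain (6), apply the first claim to the indices with $m_j\le1/2$ and the second to the others, and use $a\,\mathbb E\|\Delta\|^2\le R_1$.

**Proof of Theorem 4 and of (7).** Put $\bar R=\max\{R_1,a\,\mathbb E\|\Delta\|^2\}$, which equals $R_1$ under (5). We compare $\hat B_0$ with the nonrandom matrix
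$$
A=\sum_{j:\,m_j>0.7}\sigma_ju_jv_j' .
$$
Let $r=\operatorname{rank}A$ and $\delta=\|\mathcal X(A-B)\|$. Lemma 4 gives
$$
\delta^2\le\frac{20}3\kappa\bar R,\qquad\gamma_0^2r\le\frac{400}{49}\kappa\bar R .\tag{15}
$$

Put $r_0=\operatorname{rank}\hat B_0$, $x=\|\mathcal X(\hat B_0-\hat B_1)\|$ and $z=\|\mathcal X(A-\hat B_1)\|$. The objective in (1) is no larger at $\hat B_0$ than at $A$. Expanding both values around $\hat B_1$ and using (14) gives
$$
x^2+\gamma_0^2r_0\le z^2+\gamma_0^2r+2\gamma_1\langle W,\hat B_0-A\rangle .
$$
The last term is at most
$$
2\gamma_1\sqrt{r_0+r}\,\|\hat B_0-A\|\le\gamma_0\sqrt{r_0+r}\,(x+z)\le\gamma_0^2(r_0+r)+\frac{x^2+z^2}2 .
$$
Hence $x^2\le3z^2+4\gamma_0^2r$. Since $z\le\|\mathcal X\Delta\|+\delta$,
$$
\|\mathcal X(\hat B_0-B)\|\le(1+\sqrt3)\|\mathcal X\Delta\|+\sqrt{3\delta^2+4\gamma_0^2r}.
$$
By Minkowski's inequality and (15),
$$
\sqrt{R_0}\le\left(1+\sqrt3+\frac{\sqrt{2580}}7\right)\sqrt{\kappa\bar R}\le10\sqrt{\kappa\bar R}.
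$$
This proves the upper bound in Theorem 4. Apart from identifying $\bar R$ with $R_1$, we applied (5) only to $G$, $A-B$ and $\hat B_0-A$. In the setting of (7) these have rank at most $2k$, and $A$ is feasible. So (7) holds as well.

For the lower bound, take unit vectors $\mathbf x_1,\mathbf x_2,\mathbf x_3$, with $\mathbf x_3$ orthogonal to the others and $\mathbf x_1'\mathbf x_2=\rho=(\kappa-1)/(\kappa+1)$. The Gram matrix has eigenvalues $1$ and $1\pm\rho$, so its condition number is $\kappa$. Let
$$
\boldsymbol\varepsilon=\pm\gamma_1\frac{\mathbf x_1-\mathbf x_2}{1-\rho}
$$
with a fair random sign, and let the coefficients be $(0,0,s)$ with $s>0$. Then $|\mathbf x_1'\boldsymbol\varepsilon|=|\mathbf x_2'\boldsymbol\varepsilon|=\gamma_1$. The Lasso therefore omits the first two features, and $R_1=\min(s^2,\gamma_1^2)$. Also $\|\boldsymbol\varepsilon\|^2=(\kappa+1)\gamma_1^2$.

If $2\gamma_0^2<(\kappa+1)\gamma_1^2$, then (1) prefers using both of the first two features to using neither. It selects at least one, so $R_0\ge\gamma_1^2$, and the ratio tends to infinity as $s\to0$.

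Otherwise, let $s$ increase to $\gamma_0$. The third feature is omitted, so $R_0\ge s^2$, and the supremum of the ratio is at least $\gamma_0^2/\gamma_1^2\ge(\kappa+1)/2$. ∎
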